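# Sharp Limits on Personalization through Local Memorization under Dirichlet Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated method kNN-Per personalizes a global model by nearest neighbor retrieval on a shared representation. On Dirichlet label splits, its accuracy was observed to grow as the concentration parameter $\alpha$ decreases, and to be almost linear in the accuracy of the global model. We ask which of these regularities hold for every representation. For large datastores and any two concentrations $\alpha<\beta\le\infty$, we determine the largest accuracy at $\alpha$ compatible with a given accuracy at $\beta$, where $\beta=\infty$ corresponds to the ideal global model. This gives the sharp converse of a known monotonicity inequality. For the 1-nearest neighbor rule we determine the whole set of attainable pairs, and we prove that accuracy is a completely monotone function of $\alpha$. The linear relation is not forced: with ten classes and $\alpha=1$, a global accuracy of 50% allows any personalized accuracy from 52.6% to 75%. With a finite datastore heterogeneity can hurt, and we find the largest possible loss.

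## 1 Introduction

Statistical heterogeneity in federated learning is commonly simulated by dividing each class among the clients according to a Dirichlet distribution. The smaller its parameter $\alpha$, the more a client's data concentrates on a few labels. Accuracies are reported at a few values of $\alpha$, and it is unclear what one such number implies about another.

Marfoq et al. (2022) introduced kNN-Per, in which each client runs a $k$-nearest neighbor (kNN) rule on the representation computed by a global model. This step does not modify the representation, so they could hold a network fixed and vary $\alpha$ alone. They found that memorization helps more when $\alpha$ is smaller (their Fig. 1). They also plotted kNN accuracy against global accuracy along training and, to their surprise, obtained nearly straight lines (their Fig. 3).

We ask: **which points can appear in such a plot?** More generally, if a representation has a given accuracy at one heterogeneity level, what accuracy can it have at another?

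We make three contributions.

1. We find the sharp upper bound between any two levels, both for consistent kNN rules and for fixed $k$. It is attained by representations that narrow the label down to a list of equally likely candidates.
2. For fixed $k$, with accuracy measured by the probability given to the true label, we also find the sharp lower bound and prove complete monotonicity in $\alpha$.
3. For $k=1$ and finite datastores, we find the worst-case loss caused by heterogeneity.

Sec. 2 reviews earlier work and Sec. 3 describes the model. Sec. 4 states the results, which Sec. 5 illustrates. Proofs are in Appendix A.

## 2 Related Work

### 2.1 Heterogeneity and Accuracy

Dirichlet splits were popularized by Hsu et al. (2019), among others. Matsuda et al. (2022) observe that many personalized methods improve as $\alpha$ decreases. Existing guarantees typically measure heterogeneity by a discrepancy (Marfoq et al., 2022) or by a distance between parameters (Yu et al., 2024). Rimanic et al. (2020) bound the kNN error on a fixed representation under a single distribution.

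Linear relations between accuracies under distribution shift are documented by Miller et al. (2021). Zheng et al. (2018) show that accuracy on a random subset of classes is a moment sequence in the size of the subset. Theorem 4.3 is a statement of the same kind for the Dirichlet parameter.

### 2.2 Orderings of Dirichlet Distributions

The function $A_\alpha(\cdot)$ defined below is known in extreme value theory as the Dirichlet D-norm, associated with the model of Coles and Tawn (1991). Aulbach et al. (2015) proved that it decreases in $\alpha$, and Corradini and Strokorb (2024) extended this to asymmetric parameters. Letac and Piccioni (2018) proved the corresponding convex ordering of Dirichlet means.

These are the closest results we know. They give the left inequality in (3), for which we claim no novelty. We know of no earlier sharp bound in the opposite direction between two finite concentrations.

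### 2.3 Joint Ranges of Uncertainty Measures

The joint range of entropy and error probability is classical (Feder and Merhav, 1994). Harremoës and Topsøe (2001) found that of entropy and the index of coincidence. Our two extremal families are the ones that appear in those works, and the case $\beta=\infty$ of Theorem 4.1 can be obtained by their convexity arguments.

Those works rely on one quantity being piecewise linear, or on both being sums over labels. Neither holds at two finite concentrations. Our main new ingredients are a likelihood ratio inequality for competing gamma variables (Lemma A.1) and differential inequalities for a Laplace representation of the accuracy (Lemmas A.2 and A.3).

## 3 kNN-Per under a Dirichlet Split

Let $(X,Y)$ follow the pooled distribution of all clients, with $Y\in[C]$ and $C\ge2$. The classes need not be balanced.

**Assumption 1 (Frozen representation).** The map $\phi:\mathcal X\to[0,1]^p$ depends neither on $\alpha$ nor on the datastore.

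Write $Z=\phi(X)$, let $P$ be the law of $(Z,Y)$, and let $\eta_y(z)=P(Y=y\mid Z=z)$. The vector $\eta(z)$ belongs to the probability simplex $\Delta^C$.

**Assumption 2 (Dirichlet split).** A client has independent class weights $W_y=G_y/\alpha$, where $G_y$ is gamma distributed with shape $\alpha$ and unit scale. For $\alpha=\infty$, all weights equal 1. The client's relative size and data distribution are
$$\nu(W)=\sum_y W_y\,P(Y=y),\qquad \mathcal D_W(dz,y)=\frac{W_y\,P(dz,y)}{\nu(W)} .$$
Accuracies are averaged over clients with weights $\nu(W)$.

**Remark 1.** This is the split of Marfoq et al. (2022) as the number $M$ of clients grows, because $M$ times a $\mathrm{Beta}(\alpha,(M-1)\alpha)$ share converges in law to $W_y$. For balanced classes, it is exactly the model in which a client's label proportions follow $\mathrm{Dir}(\alpha,\dots,\alpha)$.

A client stores independent samples from $\mathcal D_W$. Given a query, it retrieves the $k$ nearest keys, breaking ties by independent uniform marks. It returns the distribution of their labels, with weights proportional to $e^{-\text{distance}}$. We call *hard accuracy* the probability that the top-ranked label is correct, and *soft accuracy* the expected probability given to the true label. They coincide for $k=1$.

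By Bayes' rule, the client's posterior is proportional to $W_y\eta_y(z)$. Its law of $Z$ has density $\sum_yW_y\eta_y(z)/\nu(W)$ with respect to the pooled law. We therefore define
$$A_\alpha(v)=\mathbb E\max_y W_yv_y,\qquad Q_\alpha(v)=\mathbb E\,\frac{\sum_y(W_yv_y)^2}{\sum_yW_yv_y}, \tag{1}$$
and write $A_\alpha=\mathbb E A_\alpha(\eta(Z))$ and $Q_\alpha=\mathbb E Q_\alpha(\eta(Z))$.

We use the following classical fact. For any distribution on $\mathbb R^p\times[C]$ and $n$ stored samples with $k/n\to0$, the expected distance between the posterior at the query and at a neighbor, averaged over the $k$ neighbors, tends to zero (Stone, 1977; Devroye et al., 1996, Ch. 5). The normalized kernel weights are at most $e^{\sqrt p}/k$. As the datastores grow, it follows that:

- for fixed $k$, the average soft accuracy tends to $Q_\alpha$;
- for $k\to\infty$ and $k/n\to0$, the average hard accuracy tends to $A_\alpha$.

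Since $A_\alpha$ is the average Bayes accuracy, no personalization method based on $Z$ exceeds it at any sample size.

A global model that outputs $\eta(Z)$ has accuracies $A_\infty$ and $Q_\infty$. Interpolating it with the kNN output, with weight $\lambda$ on the latter, gives limiting soft accuracy $\lambda Q_\alpha+(1-\lambda)Q_\infty$. We focus on $\lambda=1$, the value used in the plot that motivates our question.

Two families of posteriors will be extremal.

- The **list** $u^j$ is uniform on $j$ labels.
- The **collapsed** posterior is $c^x=\big(x,\frac{1-x}{C-1},\dots,\frac{1-x}{C-1}\big)$, for $x\in[1/C,1]$. It describes a representation that retains only a predicted label, with evenly spread mistakes.

The accuracies of a list are
$$a_j(\alpha):=A_\alpha(u^j)=\frac1j\,\mathbb E\max_{y\le j}W_y,\qquad q_j(\alpha):=Q_\alpha(u^j)=\frac{\alpha+1}{j\alpha+1}. \tag{2}$$
Both equal $1/j$ at $\alpha=\infty$.

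A pair of accuracies is *attainable* if some $P$ produces it. The functions (1) are symmetric in $v$. Up to permutations, every finitely supported law on $\Delta^C$ is the law of $\eta(Z)$ in a balanced problem: draw $v$, permute it uniformly, let $Z$ encode the result, and draw $Y$ from that vector. Hence the attainable set is the convex hull of the pairs produced by single vectors $v$.

## 4 Accuracy Bounds

Fix $0<\alpha<\beta\le\infty$. Let $U^A$ be the piecewise linear function through the points $(a_j(\beta),a_j(\alpha))$, $j\in[C]$. Let $U^Q$ be the piecewise linear function through the points $(q_j(\beta),q_j(\alpha))$. Assumptions 1 and 2 are in force throughout.

**Theorem 4.1 (Hard accuracy).** *The function $U^A$ is concave. Every representation satisfies $A_\beta\in[a_C(\beta),1]$ and*
$$A_\beta\le A_\alpha\le U^A(A_\beta). \tag{3}$$
*Every point on the graph of $U^A$ is attainable. Every pair satisfying these constraints is a limit of pairs attainable with more classes. For $\beta=\infty$, the set attainable with $C$ classes is exactly*
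$$\{(x,y):\ 1/C\le x\le1,\ \ A_\alpha(c^x)\le y\le U^A(x)\}.$$

For soft accuracy we obtain the exact region for every $C$, $\alpha$ and $\beta$. Let $L^Q$ be the lower boundary of the convex hull of the curve $x\mapsto(Q_\beta(c^x),Q_\alpha(c^x))$.

**Theorem 4.2 (Soft accuracy).** *The attainable pairs $(Q_\beta,Q_\alpha)$ are exactly*
$$\{(x,y):\ q_C(\beta)\le x\le1,\ \ L^Q(x)\le y\le U^Q(x)\}.$$

Both theorems yield simple inequalities that do not involve $C$. Put
$$\varepsilon(\gamma)=2\,(1-a_2(\gamma))=1-\frac{\Gamma(\gamma+1/2)}{\sqrt\pi\,\Gamma(\gamma+1)},\qquad \varepsilon(\infty)=1 .$$
Then
$$1-A_\alpha\ \ge\ \frac{\varepsilon(\alpha)}{\varepsilon(\beta)}\,(1-A_\beta),\qquad\quad \frac{1-Q_\alpha}{Q_\alpha}\ \ge\ \frac{1+1/\beta}{1+1/\alpha}\cdot\frac{1-Q_\beta}{Q_\beta}. \tag{4}$$
The first inequality holds because $U^A$ lies below the line through its vertices $j=1,2$. For the second, let $\rho=(1+1/\beta)/(1+1/\alpha)$. The vertices of $U^Q$ lie on the concave curve $y=x/(\rho+(1-\rho)x)$, so $U^Q$ lies below that curve. Lists of two labels give equality in both.

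The next result describes the entire dependence on $\alpha$.

**Theorem 4.3 (Effect of heterogeneity).** *For every representation there is a function $g\ge0$ such that*
$$Q_\alpha=Q_\infty+\int_0^\infty e^{-\alpha t}g(t)\,dt\qquad\text{for all }\alpha>0 .$$
*Thus $Q_\alpha$ is completely monotone in $\alpha$. In particular, it is nonincreasing and log-convex.*

**Remark 2.** Hard accuracy is not always completely monotone. Complete monotonicity is preserved by rescaling and by pointwise limits. For $v=(1,K/\log C,\dots,K/\log C)$ and $C\to\infty$, we have $A_\alpha(v)\to\mathbb E\max(G_1,K)/\alpha$, because $\max_{y\le C}G_y/\log C\to1$ in $L^1$. Setting $\alpha=Ks$ and letting $K\to\infty$ gives $\max(1,1/s)$, which is not differentiable.

Finally, suppose that a client stores a Poisson number of samples with mean $n\,\nu(W)$. Let $Q_{\alpha,n}$ be the average accuracy for $k=1$, counting an empty datastore as an error. Put $\sigma_\gamma(t)=(1+t/\gamma)^{-\gamma-1}$ and $\sigma_\infty(t)=e^{-t}$.

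**Theorem 4.4 (Finite datastores).** *The maximum of $Q_{\beta,n}-Q_{\alpha,n}$ over all $P$ and all $n>0$ equals*
$$\delta(\alpha,\beta)=\max_{t>0}\,[\sigma_\alpha(t)-\sigma_\beta(t)]>0 .$$
*It is attained by a representation that reveals the label exactly.*

Heterogeneity can therefore hurt a finite datastore, by leaving the query's class without stored examples. No geometry of the representation makes the loss larger than this effect alone can. For instance, $\delta(1,\infty)\approx0.022$.

## 5 Examples

The numbers in this section are evaluations of closed formulas.

**Effect of the global model's quality.** Take $\alpha=1$. The maximum of $j$ standard exponentials is distributed as a sum of independent exponentials with rates $1,\dots,j$. With $H_j$ the harmonic numbers, this gives
$$a_j(1)=\frac{H_j}{j},\qquad A_1(c^x)=x\Big(bH_{C-1}+\prod_{i=1}^{C-1}\frac{i}{i+b}\Big),\quad\text{where } b=\frac{1-x}{(C-1)x}.$$

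*Table 1. Exact range of personalized hard accuracy for $C=10$ and $\alpha=1$, in percent.*

| Global accuracy $A_\infty$ | 10 | 20 | 50 | 70 | 90 |
|---|---|---|---|---|---|
| Smallest $A_1$ (collapsed) | 29.3 | 31.6 | 52.6 | 70.7 | 90.1 |
| Largest $A_1$ (lists) | 29.3 | 45.7 | 75.0 | 85.0 | 95.0 |

A representation with 50% global accuracy can thus personalize better than one with 70%. Moreover, a training process that never discards information can follow either boundary. Indeed, a longer list is obtained from a shorter one by adding random labels, and a noisier collapsed representation is obtained by adding noise.

**Comparing two levels.** We have $\varepsilon(1/2)/\varepsilon(1)=2-4/\pi\approx0.727$. By (4), lowering the concentration from $1$ to $1/2$ removes less than 28% of the errors of the optimal personalized classifier. This holds for every dataset, representation and number of classes.

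**What a straight line means.** Suppose that, at each checkpoint, the law of the sorted posterior is a mixture of its laws at the first and last checkpoints. Then the plots are exactly straight for every $\alpha$, because accuracies are linear in that law.

For $C=2$ there is a converse. Suppose that $Q_\infty$ differs between the first and last checkpoints, and that the plots of $Q_\alpha$ against $Q_\infty$ are straight for all $\alpha$ in an interval. Each checkpoint's $Q_\alpha$ is then an affine combination of the two extreme ones, with coefficients independent of $\alpha$. By Lemma A.2 and uniqueness of Laplace transforms, the same holds for $\mathbb E S_{\eta(Z)}$. For two classes,
$$e^tS_v(t)=\sqrt{1+4v_1v_2(e^t-1)} .$$
Expanding in $e^t-1$ shows that $\mathbb E S_{\eta(Z)}$ determines all moments of $\eta_1\eta_2$, and does so linearly. The law of the model's confidence must therefore move along a line.

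## 6 Conclusion

The two regularities observed for kNN-Per have different status. With large datastores, the benefit of heterogeneity holds for every representation, and its size obeys sharp universal bounds. The linear dependence on global accuracy depends on how the representation evolves during training. At a given global accuracy, representations that confuse a few labels at a time gain the most, and collapsed ones gain the least.

Some cases remain open. For hard accuracy with fixed $C$ and finite $\beta$, we determined the exact upper boundary but not the exact lower one. For a plurality vote among a fixed number $k>1$ of neighbors, we only have the upper bound by $A_\alpha$. Our results do not cover retraining the representation for each $\alpha$.

## References

- Aulbach, S., Falk, M., and Zott, M. The space of D-norms revisited. *Extremes*, 2015.
- Bollobás, B. On complete subgraphs of different orders. *Math. Proc. Cambridge Philos. Soc.*, 1976.
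- Coles, S. and Tawn, J. Modelling extreme multivariate events. *J. R. Stat. Soc. B*, 1991.
- Corradini, M. and Strokorb, K. Stochastic ordering in multivariate extremes. *Extremes*, 2024.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Feder, M. and Merhav, N. Relations between entropy and error probability. *IEEE Trans. Inf. Theory*, 1994.
- Harremoës, P. and Topsøe, F. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Trans. Inf. Theory*, 2001.
- Hsu, T.-M. H., Qi, H., and Brown, M. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.
- James, L., Lijoi, A., and Prünster, I. Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.*, 2009.
- Karlin, S. *Total Positivity*. Stanford University Press, 1968.
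- Letac, G. and Piccioni, M. Dirichlet curves, convex order and Cauchy distribution. *Bernoulli*, 2018.
- Marfoq, O., Neglia, G., Kameni, L., and Vidal, R. Personalized federated learning through local memorization. *ICML*, 2022. arXiv:2111.09360.
- Matsuda, K., Sasaki, Y., Xiao, C., and Onizuka, M. An empirical study of personalized federated learning. arXiv:2206.13190, 2022.
- Miller, J. et al. Accuracy on the line. *ICML*, 2021.
- Rimanic, L., Renggli, C., Li, B., and Zhang, C. On convergence of nearest neighbor classifiers over feature transformations. arXiv:2010.07765, 2020.
- Stone, C. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- van Zwet, W. *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.
- Wilkins, J. E. A note on skewness and kurtosis. *Ann. Math. Statist.*, 1944.
- Yu, X., He, Z., Sun, Y., Xue, L., and Li, R. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. arXiv:2410.08934, 2024.
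- Zheng, C., Achanta, R., and Benjamini, Y. Extrapolating expected accuracies for large multi-class problems. *JMLR*, 2018.

## A Proofs

We write $F_\gamma$ for the gamma distribution function with shape $\gamma$. As $\beta\to\infty$, the weights tend to 1 in $L^1$, so all accuracies converge to their values at $\infty$. It therefore suffices to prove the upper bounds, and the concavity of $U^A$, for finite $\beta$.

### A.1 Proof of Theorem 4.1

The proof writes accuracy as an average of the recall of a leading class, with weights that do not depend on the concentration. It then shows that, in the extremal case, each competitor of that class is either tied with it or absent.

**Step 1: reduction to a leading class.** For $\gamma\in(0,\infty)$, let $G_0,\dots,G_{C-1}$ be independent gamma variables, with shape $\gamma+1$ for $G_0$ and shape $\gamma$ for the others. Define
$$R_\gamma(r)=\Pr(G_0>r_iG_i\text{ for all }i\ge1),\qquad r\in[0,1]^{C-1}.$$
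Size-biasing a gamma variable raises its shape by one. Hence $R_\gamma(r)=a_j(\gamma)$ when $r$ has $j-1$ ones and zeros elsewhere.

Let $v\in\Delta^C$ with $v_1\ge\dots\ge v_C$. For $0<t<v_1$, put
$$N(t)=\#\{y:v_y>t\},\qquad r_i(t)=\min(v_{i+1}/t,\,1).$$
The map $t\mapsto\max_yW_y\min(v_y,t)$ is Lipschitz. For almost every $t$, the maximizing index $y$ is almost surely unique, and the derivative is $W_y\mathbf 1\{v_y>t\}$. Each of the $N(t)$ indices with $v_y>t$ contributes $R_\gamma(r(t))$ to the expected derivative. Therefore
$$A_\gamma(v)=\int_0^{v_1}N(t)\,R_\gamma(r(t))\,dt,\qquad \int_0^{v_1}N(t)\,dt=1. \tag{5}$$

**Step 2: extremal competitors.** Fix $b>0$. We claim that the continuous function $\Psi=R_\alpha-bR_\beta$ attains its maximum at a point of $\{0,1\}^{C-1}$.

Choose a maximizer with the fewest nonzero coordinates. By symmetry, let these be $r_1\le\dots\le r_l$. If $l=0$ or $r_1=1$, the claim holds, so suppose that $0<r_1<1$. Conditioning on $G_0$ and differentiating in the first coordinate gives
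$$R_\gamma(s,r_2,\dots)=R_\gamma(0,r_2,\dots)-\int_0^s d_\gamma(s')\,ds',$$
where
$$d_\gamma(s)=\frac{s^{-\gamma-1}}{\Gamma(\gamma)\Gamma(\gamma+1)}\int_0^\infty x^{2\gamma}e^{-(1+1/s)x}\prod_{i=2}^lF_\gamma(x/r_i)\,dx>0. \tag{6}$$

Since $r_1$ is an interior maximizer in the first coordinate, $b\,d_\beta(r_1)=d_\alpha(r_1)$. By Lemma A.1, $d_\beta/d_\alpha$ is nondecreasing on $(0,r_1]$. Thus $b\,d_\beta\le d_\alpha$ on that interval, and
$$\Psi(r_1,r_2,\dots)-\Psi(0,r_2,\dots)=\int_0^{r_1}(b\,d_\beta-d_\alpha)\le0 .$$
We have found a maximizer with fewer nonzero coordinates, a contradiction.

Combining the claim with (5) and averaging over $Z$ gives
$$A_\alpha-bA_\beta\le\max_{i\in[C]}\,[a_i(\alpha)-b\,a_i(\beta)]. \tag{7}$$

**Step 3: the upper boundary.** Let $W^{(\gamma)}$ denote a class weight at concentration $\gamma$, and let $\xi_\gamma$ be its quantile function. Then
$$a_j(\gamma)=\int_0^1u^{j-1}\xi_\gamma(u)\,du,$$
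which strictly decreases in $j$.

The ratio $\xi_\alpha/\xi_\beta$ is nondecreasing (van Zwet, 1964). Indeed, for any $\kappa>0$, the log-ratio of the densities of $W^{(\alpha)}$ and $\kappa W^{(\beta)}$ is strictly convex. The difference of the densities thus has a sign pattern contained in $+,-,+$, and the difference of the distribution functions has one contained in $+,-$. So $\xi_\alpha-\kappa\xi_\beta$ can change sign only from $-$ to $+$.

The slope
$$b_j=\frac{a_j(\alpha)-a_{j+1}(\alpha)}{a_j(\beta)-a_{j+1}(\beta)}$$
is the mean of $\xi_\alpha/\xi_\beta$ under the density proportional to $u^{j-1}(1-u)\xi_\beta(u)$. These densities increase with $j$ in likelihood ratio order, so $b_j$ is nondecreasing. Since the vertices move left as $j$ grows, $U^A$ is concave.

For $b=b_j$, the maximum in (7) is therefore attained at $i=j$ and $i=j+1$. Thus $(A_\beta,A_\alpha)$ lies on or below the line through each segment of $U^A$. Mixtures of $u^j$ and $u^{j+1}$ attain the segments.

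**Step 4: the lower bounds.** The function $A_\gamma(\cdot)$ is convex and symmetric, so it is minimized on $\Delta^C$ at $u^C$. It is at most 1 because a maximum of nonnegative terms is at most their sum.

Write a gamma variable of shape $\beta$ as a sum of independent ones of shapes $\alpha$ and $\beta-\alpha$. Under this coupling, $\mathbb E[W^{(\alpha)}\mid W^{(\beta)}]=W^{(\beta)}$. Jensen's inequality gives $A_\beta\le A_\alpha$.

Next, $x\le A_\gamma(c^x)\le x+(1-x)\,a_{C-1}(\gamma)$, and $a_{C-1}(\gamma)\to0$ as $C\to\infty$. So the diagonal points are limits of attainable pairs. By convexity, the same holds for all points between the diagonal and $U^A$.

Finally, let $\beta=\infty$ and $x=A_\infty$. Put the largest coordinate of $\eta(Z)$ first and permute the others uniformly. The resulting vector has mean $c^x$, so Jensen's inequality gives $A_\alpha\ge A_\alpha(c^x)$. Equality holds for the collapsed representation. Convexity of the attainable set fills the region between the two boundaries. ∎

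### A.2 Proof of Theorem 4.2

We use the notation of Lemma A.2. Since $1/C\le m_2\le1$, we have $e^{-t}\le S_v(t)\le e^{-t/C}$. By (10), $Q_\beta(v)\in[q_C(\beta),1]$.

**Upper boundary.** Fix $1\le j<C$, and put $\kappa=1/j$ and $\kappa'=1/(j+1)$. By (9) and Lemma A.3(a) and (b), the function $S=S_v$ satisfies
$$S''+(\kappa+\kappa')S'+\kappa\kappa'S=S\Big[(m_3-m_2^2)+\big(m_3-(\kappa+\kappa')m_2+\kappa\kappa'\big)\Big]\ge0. \tag{8}$$

Choose $\theta\in\mathbb R$ such that
$$\psi(t)=S(t)-\theta e^{-\kappa t}-(1-\theta)e^{-\kappa't}$$
satisfies $\int_0^\infty e^{-\beta t}\psi(t)\,dt=0$. Both exponentials give equality in the differential inequality (8), so $e^{\kappa't}(\psi'+\kappa\psi)$ is nondecreasing.

Consequently, $e^{\kappa t}\psi$ is first nonincreasing and then nondecreasing. As $\psi(0)=0$, the function $\psi$ is first nonpositive and then nonnegative. Lemma A.4 gives $\int_0^\infty e^{-\alpha t}\psi(t)\,dt\ge0$.

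Since $S_{u^j}(t)=e^{-t/j}$, formula (10) turns these two relations into
$$Q_\beta(v)=\theta q_j(\beta)+(1-\theta)q_{j+1}(\beta),\qquad Q_\alpha(v)\le\theta q_j(\alpha)+(1-\theta)q_{j+1}(\alpha).$$
The pair lies on or below the line through vertices $j$ and $j+1$. This holds for every $j$ and is preserved by averaging over $Z$. Hence $Q_\alpha\le U^Q(Q_\beta)$.

**Lower boundary.** Given $v$, choose $x$ by continuity so that $Q_\beta(c^x)=Q_\beta(v)$. Let $\bar S$ and $\bar m_2$ be the functions associated with $c^x$.

For $c^x$, the vector $w(t)$ is a collapsed posterior at every $t$. Equation (9) and Lemma A.3(c) then give
$$\bar m_2'=\Theta(\bar m_2),\qquad m_2'\ge\Theta(m_2),\qquad\text{where }\Theta(m)=2\,(m^2-B(m)).$$
The function $\Theta$ is Lipschitz on $[1/C,1]$. By Grönwall's inequality, once $m_2\ge\bar m_2$ holds, it holds at all later times.

The function $\log(\bar S/S)$ vanishes at 0 and has derivative $m_2-\bar m_2$. It is therefore first nonpositive and then nonnegative, and so is $\bar S-S$.

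If $\beta<\infty$, Lemma A.4 and (10) give $Q_\alpha(c^x)\le Q_\alpha(v)$. If $\beta=\infty$, then $m_2(0)=\bar m_2(0)$, so $\bar S\ge S$ everywhere and the conclusion is the same.

Thus $Q_\alpha(v)\ge L^Q(Q_\beta(v))$. Since $L^Q$ is convex, this inequality is preserved by averaging over $Z$.

Mixtures of lists attain $U^Q$, and mixtures of collapsed posteriors attain $L^Q$. Convexity of the attainable set completes the proof. ∎

### A.3 Proof of Theorem 4.3

Integrate the term $-\alpha\int_0^\infty e^{-\alpha t}S_v'(t)\,dt$ of (10) by parts. Using $-S_v'(0)=\sum_yv_y^2=Q_\infty(v)$ and (9), we obtain
$$Q_\alpha(v)-Q_\infty(v)=-\int_0^\infty e^{-\alpha t}(S_v'+S_v'')\,dt=\int_0^\infty e^{-\alpha t}\,S_v\,(m_2+m_2^2-2m_3)\,dt .$$
By Lemma A.3(a),
$$m_2+m_2^2-2m_3\ge m_2\,(1-\sqrt{m_2})^2\ge0 .$$
Averaging over $v=\eta(Z)$ and applying Tonelli's theorem gives the result. ∎

### A.4 Proof of Theorem 4.4

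Given $W$, the keys of the different classes form independent Poisson processes with intensities $nW_yP(dz,y)$. The average error is $\mathbb E[W_Y\mathbf 1\{\text{error at }(Z,Y)\}]$, where $(Z,Y)\sim P$ is independent of the client.

Fix the query $(z,y)$. Order the possible keys by distance to $z$, and then by tie-breaking mark. Index a position in this order by the mean number $s\in[0,n]$ of keys preceding it when all weights equal 1. Let $t_{y'}(s)$ be the contribution of class $y'$ to that mean. It is continuous and nondecreasing in $s$.

At concentration $\gamma$, let $T_\gamma$ be the position of the first key from a class other than $y$, with $T_\gamma=n$ if there is none. For $s<n$,
$$\Pr(T_\gamma>s)=\prod_{y'\ne y}\big(1+t_{y'}(s)/\gamma\big)^{-\gamma},$$
with the limiting interpretation at $\gamma=\infty$. This is nonincreasing in $\gamma$, so $T_\alpha$ stochastically dominates $T_\beta$.

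An error occurs exactly when no key of class $y$ precedes $T_\gamma$. Since $\mathbb E[W_ye^{-tW_y}]=\sigma_\gamma(t)$, independence shows that the weighted error at this query is $\mathbb E\,\sigma_\gamma(t_y(T_\gamma))$. As $\sigma_\alpha$ is decreasing,
$$\mathbb E\,\sigma_\alpha(t_y(T_\alpha))\le\mathbb E\,\sigma_\alpha(t_y(T_\beta))\le\mathbb E\,\sigma_\beta(t_y(T_\beta))+\delta(\alpha,\beta).$$
Averaging over queries proves the upper bound.

The function $\sigma_\alpha-\sigma_\beta$ vanishes at 0 and at infinity, and is positive for large $t$. It therefore has a positive maximum at some $t^*>0$. Take balanced classes, let $Z$ encode $Y$, and set $n=Ct^*$. An error occurs exactly when the query's class is absent from the datastore, so $1-Q_{\gamma,n}=\sigma_\gamma(t^*)$. This attains the bound. ∎

### A.5 Intermediate Lemmas

**Lemma A.1.** *Let $0<\alpha<\beta<\infty$ and $r_2,\dots,r_l\in(0,1]$, and define $d_\gamma$ by (6). Then $d_\beta(s)/d_\alpha(s)$ is nondecreasing for $0<s\le\min(1,r_2,\dots,r_l)$.*

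*Proof.* Let $T$ have density
$$f(x)\propto x^{2\gamma}e^{-(1+1/s)x}\prod_{i=2}^lF_\gamma(x/r_i).$$
This density vanishes polynomially at 0 and exponentially at infinity, which justifies the differentiations and integrations by parts below. From (6),
$$s\,\partial_s\log d_\gamma(s)=-\gamma-1+\mathbb ET/s .$$
It suffices to show that this is nondecreasing in $\gamma$, that is, $\partial_\gamma\mathbb ET\ge s$.

For $G$ gamma with shape $\gamma$, put
$$\ell(x)=\mathbb E[\log G\mid G\le x],\qquad \mu(x)=\mathbb E[G\mid G\le x],$$
and let $T_i=T/r_i$. Since $\partial_\gamma\log F_\gamma(x)=\ell(x)-\mathbb E\log G$,
$$\partial_\gamma\mathbb ET=2\,\mathrm{Cov}(T,\log T)+\sum_{i=2}^l r_i\,\mathrm{Cov}(T_i,\ell(T_i)).$$

Next, $(xF_\gamma'(x))'=(\gamma-x)F_\gamma'(x)$ gives $xF_\gamma'(x)/F_\gamma(x)=\gamma-\mu(x)$. Hence
$$\frac{(xf(x))'}{f(x)}=\text{constant}-(1+1/s)x-\sum_{i=2}^l\mu(x/r_i).$$
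We have $\int(xf)'\,dx=0$ and $\int(xf)'\log x\,dx=-1$. Therefore
$$1=(1+1/s)\,\mathrm{Cov}(T,\log T)+\sum_{i=2}^l\mathrm{Cov}(\log T_i,\mu(T_i)).$$
Multiplying this by $s$ and subtracting it from the formula for $\partial_\gamma\mathbb ET$ yields
$$\partial_\gamma\mathbb ET-s=(1-s)\,\mathrm{Cov}(T,\log T)+\sum_{i=2}^l\Big[r_i\,\mathrm{Cov}(T_i,\ell(T_i))-s\,\mathrm{Cov}(\log T_i,\mu(T_i))\Big].$$

The first term is nonnegative, and $r_i\ge s$. A covariance is half the expected product of the differences between two independent copies. It thus remains to prove that, for $0<x<x'$,
$$(x'-x)\big(\ell(x')-\ell(x)\big)\ \ge\ (\log x'-\log x)\big(\mu(x')-\mu(x)\big)\ \ge\ 0 .$$

Let $V$ have the law of $G$ given $G\le x$, and let $V'$ have the law of $G$ given $x<G\le x'$. With $\omega=\Pr(G>x\mid G\le x')$,
$$\ell(x')-\ell(x)=\omega\,\mathbb E[\log V'-\log V],\qquad \mu(x')-\mu(x)=\omega\,\mathbb E[V'-V].$$
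We have $V<V'$, $V\le x$ and $V'\le x'$. Concavity of the logarithm gives
$$\frac{\log V'-\log V}{V'-V}\ge\frac{\log x'-\log x}{x'-x}.$$
Multiply by $V'-V$ and take expectations. ∎

The next computation starts from $1/x=\int_0^\infty e^{-\tau x}d\tau$, a standard device for normalized random measures (James et al., 2009).

**Lemma A.2.** *For $v\in\Delta^C$, let $\Lambda(\tau)=\sum_y\log(1+\tau v_y)$, an increasing bijection of $[0,\infty)$. At $t=\Lambda(\tau)$, define*
$$S_v(t)=\Lambda'(\tau),\qquad w_y(t)=\frac{v_y}{(1+\tau v_y)\,\Lambda'(\tau)},\qquad m_i(t)=\sum_yw_y(t)^i .$$
*Then $S_v(0)=1$, $w(0)=v$, $w(t)\in\Delta^C$, and*
$$S_v'=-m_2S_v,\qquad S_v''=(2m_3-m_2^2)S_v,\qquad m_2'=2(m_2^2-m_3). \tag{9}$$
*For every finite $\gamma>0$,*
$$Q_\gamma(v)=-(\gamma+1)\int_0^\infty e^{-\gamma t}S_v'(t)\,dt=(\gamma+1)\Big(1-\gamma\int_0^\infty e^{-\gamma t}S_v(t)\,dt\Big). \tag{10}$$

*Proof.* We have $\Lambda''=-(\Lambda')^2m_2$, $\Lambda'''=2(\Lambda')^3m_3$ and $d\tau/dt=1/\Lambda'$. The chain rule gives (9).

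For $G$ gamma with shape $\gamma$,
$$\mathbb Ee^{-sG}=(1+s)^{-\gamma},\qquad \mathbb E[G^2e^{-sG}]=\gamma(\gamma+1)(1+s)^{-\gamma-2}.$$
Hence
$$Q_\gamma(v)=\frac1\gamma\int_0^\infty\mathbb E\Big[\sum_yv_y^2G_y^2\,e^{-\tau\sum_iv_iG_i}\Big]d\tau=-(\gamma+1)\int_0^\infty\Lambda''(\tau)\,e^{-\gamma\Lambda(\tau)}\,d\tau .$$
Substituting $t=\Lambda(\tau)$ gives the first equality in (10), and integration by parts gives the second. ∎

Part (b) of the next lemma uses the symmetrization argument of Bollobás (1976). Part (c) is the skewness bound of Wilkins (1944).

**Lemma A.3.** *Let $w\in\Delta^C$ and $m_i=\sum_yw_y^i$. Then:*

*(a) $m_2^2\le m_3\le m_2^{3/2}$.*

*(b) $m_3-\big(\frac1j+\frac1{j+1}\big)m_2+\frac1{j(j+1)}\ge0$ for every integer $j\ge1$.*

*(c) $m_3\le B(m_2)$, with equality for every collapsed posterior, where*
$$B(m)=\frac1{C^2}+\frac3C\Big(m-\frac1C\Big)+\frac{C-2}{\sqrt{C(C-1)}}\Big(m-\frac1C\Big)^{3/2}.$$

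*Proof.* Part (a) follows from the Cauchy–Schwarz inequality and from $\max_yw_y\le\sqrt{m_2}$.

For (b), choose a minimizer of the left side with smallest support. When two coordinates vary with fixed sum, the expression is affine in their product. If two nonzero coordinates were unequal, their product would be interior to its range, so this affine function would be constant. We could then set one of them to zero, contradicting minimality of the support. The minimizer is therefore uniform on some number $i$ of labels, and the minimum is
$$\Big(\frac1i-\frac1j\Big)\Big(\frac1i-\frac1{j+1}\Big)\ge0 .$$

For (c), put $x_y=w_y-1/C$, $D=\sum_yx_y^2=m_2-1/C$ and $h=\sqrt{(C-1)D/C}$. Since $\sum_yx_y=0$, the Cauchy–Schwarz inequality gives $x_y^2\le(C-1)(D-x_y^2)$, so $x_y\le h$. Expanding
$$\sum_y(x_y-h)\Big(x_y+\frac h{C-1}\Big)^2\le0$$
gives $\sum_yx_y^3\le\frac{C-2}{C-1}hD$. Since $m_3=C^{-2}+3D/C+\sum_yx_y^3$, the bound follows. For a collapsed posterior, every term of the displayed sum vanishes. ∎

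The last lemma is the single-crossing principle (Karlin, 1968).

**Lemma A.4.** *Let $0<\alpha<\beta<\infty$. Let $\psi$ be bounded and continuous, nonpositive before some $t_0\in[0,\infty]$, and nonnegative after it. If $\int_0^\infty e^{-\beta t}\psi(t)\,dt=0$, then $\int_0^\infty e^{-\alpha t}\psi(t)\,dt\ge0$.*

*Proof.* If $t_0=\infty$, then $\psi\equiv0$. Otherwise,
$$\int_0^\infty e^{-\alpha t}\psi(t)\,dt=\int_0^\infty\big(e^{(\beta-\alpha)t}-e^{(\beta-\alpha)t_0}\big)\,e^{-\beta t}\psi(t)\,dt,$$
and the integrand on the right is nonnegative. ∎
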